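# The lower level of superfast methods: how often the derivative of order $2q$ must be recomputed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p=2q+1\ge5$, and let $f$ be convex with a bounded derivative of order $p+1$. The BiOPT method of Ahookhosh and Nesterov evaluates derivatives of order up to $2q$ once, at the prox-center, and is claimed to finish the proximal step with logarithmically many gradients. We show that no method can do this in all dimensions, and we determine how many evaluations of order $2q$ are needed. Normalize the bounds on the $(p+1)$th derivative and on the distance to a minimizer to one, and let $\gamma\ge16$ bound the $p$th derivative at the center. Suppose a method is given the derivatives up to order $2q$ at the center and $N$ oracle calls of order $2q-1$. The least number of further calls of order $2q$ that guarantees error $\varepsilon$ in every dimension differs from $\log_{q+1}(\ln\gamma/\ln N)$ by less than $3$. This holds for $C_p(\ln\ln\gamma)^2\le N\le\gamma$ and $1/N\le\varepsilon\le N$, for both deterministic and randomized methods. Only oracle calls are counted.

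## 1 Introduction

**Motivation.** On convex functions with a Lipschitz $p$th derivative, methods of order $p$ cannot beat the dimension-free rate $k^{-(3p+1)/2}$ [3, 5]. Nesterov [6, 7] found that for $p=3$ this rate can be reached, up to logarithmic factors, without third derivatives. Convexity bounds the third derivative by the second and the fourth. As a result, one Hessian and logarithmically many gradients can replace a third-order step.

Ahookhosh and Nesterov [1, 2] proposed to carry this over to every odd $p=2q+1$ in their bi-level framework BiOPT. Its upper level is an accelerated proximal-point method. In the unconstrained case, its lower level receives a center $\bar x$ and must return an *acceptable* point $T$, meaning that
$$\big\|\nabla f(T)+H\|T-\bar x\|^{p-1}(T-\bar x)\big\|\le\beta\|\nabla f(T)\|, \tag{1.1}$$
where $H>0$ and $\beta\in[0,1)$ are fixed. The lower level of [2, Section 4] evaluates $D^2f(\bar x),D^4f(\bar x),\dots,D^{2q}f(\bar x)$ and then uses only gradients. The stated bound on their number is logarithmic in the accuracy and in the size of the problem data. Since $D^{2q}f$ is the most expensive object in this scheme, we ask how few evaluations of it suffice when all cheaper derivatives are available.

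The closest work is that of Dorn [4]. For $p=3$ he determines the number of second-order queries up to a constant factor, including a necessary term that is doubly logarithmic in a bound on the Hessian. He also treats oracles of intermediate order. A companion study of order $p-1$ for odd $p$ is known to us only through its description in [4]. The bounds of [4] charge all queries alike, so they do not say which queries must have the highest order. For $p=3$, a single Hessian is enough for a proximal step. Zhang, Chen, Liu and Zhang [11] do count gradients and Hessians separately and obtain a nearly tight trade-off. Their setting is $p=2$, where the oracle has the full order $p$.

### 1.1 Content

We fix an odd $p=2q+1\ge5$ and normalize the problem as in Section 1.2. A method knows the derivatives up to order $2q$ at the center. It may make $J$ further calls of order $2q$ and $N$ calls of order $2q-1$, at points of its choice. The parameter $\gamma$ bounds the $p$th derivative at the center.

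In Section 2 we give a deterministic method with error $O(\gamma^{(q+1)^{-J}})$ and $N=O(J\ln\ln\gamma)$ (Theorem 3). In Sections 3 and 4 we show that the exponent $(q+1)^{-J}$ cannot be improved. In sufficiently high dimension, every randomized method has error at least
$$c\,\gamma^{(q+1)^{-J}}(2N+J+2)^{1-3p},$$
provided that this quantity is at least one (Theorem 8).

Section 5 combines the two bounds. In the range stated in the abstract, the optimal $J$ is within $3$ of $\log_{q+1}(\ln\gamma/\ln N)$ (Theorem 9). For any fixed $J$, finding an acceptable point takes a number of calls polynomial in $\gamma$ (Corollary 10). Thus the logarithmic lower-level bound of [2] fails for every odd $p\ge5$, and no other scaling function or inner gradient scheme restores it. The upper-level iteration bounds of [2] are not affected.

Several ideas come from earlier work. The control of the top odd derivative in Lemma 1 goes back to [6]. A square-root recursion for the error appears in [4, Section 4.3], and [11, Lemma 4.6] uses convexity to carry derivative bounds across a sublevel set. Chains of powers of differences are the standard hard functions [3, 5]. Masking a hidden structure by Gaussian noise is used in [4, 9, 10], and our comparison process in Lemma 7 follows [10]. The new ingredients are the estimate of Lemma 2 and the matching construction of Section 3, in which each chain stays hidden until the preceding one has been solved.

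### 1.2 Notation and generalities

Throughout, $q\ge2$, $p=2q+1$ and $m=2q$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We work in a finite-dimensional Euclidean space with unit ball $\mathbb B$ and write $M_j(f)=\sup_x\|D^jf(x)\|$.

For $\gamma\ge16$, let $\mathcal F(\gamma)$ be the class of convex $C^{p+1}$ functions, in all dimensions, such that
$$M_{p+1}(f)\le1,\qquad \|D^pf(0)\|\le\gamma,\qquad f\text{ has a global minimizer }x^*\in\mathbb B .$$
The *error* of a point $x$ is $f(x)-f^*$, where $f^*=f(x^*)$. A problem with $M_{p+1}(f)\le M$ and $\|\bar x-x^*\|\le R$ is brought to this form by passing to $f(\bar x+R\,\cdot)/(MR^{p+1})$. Errors are then measured in units of $MR^{p+1}$, and $\gamma$ bounds $\|D^pf(\bar x)\|/(MR)$.

A *full call* at $x$ returns $D^jf(x)$ for $0\le j\le2q$. A *reduced call* returns these derivatives for $0\le j\le2q-1$. A *$(J,N)$-method* receives a full call at $0$ for free. It then makes at most $J$ full and $N$ reduced calls, choosing their points and types adaptively, and returns a point. It may depend on $\gamma$ and on the dimension. Its decisions are Borel functions of a random seed and the replies, and they are defined and respect the budgets for all possible replies. The method *guarantees error $\varepsilon$* if, for every $f\in\mathcal F(\gamma)$, its error is at most $\varepsilon$ with probability at least $1/2$.

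We use two standard facts. First, the norm of a symmetric multilinear form is attained at equal arguments [8, Appendix 1]. Second, if a polynomial of degree at most $p$ in $(s,t)$ is bounded by $W$ in absolute value for $|s|\le S$, $|t|\le\tau$, then its coefficient of $s^at^b$ is at most $CWS^{-a}\tau^{-b}$ in absolute value. This follows from equivalence of norms, as does the analogous statement on $[0,1]$.

## 2 A method that reuses the derivative of order $2q$

In this section $f\in\mathcal F(\gamma)$. We begin with the behavior of $f$ on a line.

**Lemma 1 (growth along a line).** *Let $\|h\|\le2$ and $\rho\ge1$, and suppose that $f(x+th)-f^*\le\rho$ for $t\in[0,1]$. Then, for all $\tau\ge1$ and $|t|\le\tau$,*
$$f(x+th)-f^*\le C(\rho\tau^{p-1}+\tau^{p+1}).$$

*Proof.* Write $\phi(t)=f(x+th)-f^*=\sum_{j\le p}a_jt^j+r(t)$, where $|r(t)|\le C|t|^{p+1}$. The polynomial part is bounded by $C\rho$ on $[0,1]$, so $|a_j|\le C\rho$ for all $j$. Since $p$ is odd, the inequalities $\phi(\pm\sqrt\rho)\ge0$ give $|a_p|\rho^{p/2}\le C\rho^{(p+1)/2}$. Hence $|a_p|\le C\sqrt\rho$. It remains to use $\sqrt\rho\,\tau^p\le\rho\tau^{p-1}+\tau^{p+1}$. ∎

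Suppose that a full call was made at $z\in\mathbb B$ and a reduced call at $x\in\mathbb B$. We can then form
$$\Omega(h)=\sum_{j=0}^{m-1}\frac{D^jf(x)[h]^j}{j!}+\frac{D^mf(z)[h]^m}{m!},\qquad \omega(h)=\max_{0\le t\le1}|\Omega(th)-f(x)|.$$
The next lemma shows that the tensor computed at $z$ remains useful until the error falls to about the $(q+1)$th root of the error of $z$.

**Lemma 2 (one step with an outdated tensor).** *There is $C_0\ge1$, depending only on $p$, with the following property. Suppose that*
$$f(z)-f^*\le\delta,\qquad f(x)-f^*\le\mu,\qquad 1\le\mu\le\delta,\qquad S:=(\mu^{q+1}/\delta)^{1/m}\ge C_0 .$$
*For $\alpha\in(0,1]$, put*
$$x^+=x+\alpha h^+,\qquad h^+\in\operatorname*{argmin}_{h:\ x+h\in\mathbb B}\Big\{\Omega(\alpha h)+\frac{C_0\alpha^m}{S}\,\omega(h)\Big\}. \tag{2.1}$$
*Then $x^+\in\mathbb B$ and*
$$f(x^+)-f^*\le(1-\alpha)(f(x)-f^*)+6C_0\alpha^m\mu/S. \tag{2.2}$$

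*Proof.* Note that $1\le S\le\sqrt\mu$ and $\delta S^m=\mu^{q+1}$. Fix $h$ with $x+h\in\mathbb B$, and put
$$v=z-x,\qquad \rho=\max\Big\{\mu,\ \max_{0\le t\le1}f(x+th)-f^*\Big\}.$$
By convexity, $f(x+sv+th)\le\frac12f(x+2sv)+\frac12f(x+2th)$. Apply Lemma 1 along $v$ with the bound $\delta$, and along $h$ with the bound $\rho$. For $|s|\le S$ and $|t|\le\sqrt\mu$ we obtain
$$0\le f(x+sv+th)-f^*\le C(\delta S^m+S^{m+2}+\rho\mu^q+\mu^{q+1})\le C\rho\mu^q .$$
On this rectangle, the Taylor polynomial of degree $p$ in $(s,t)$ differs from the function by at most $C\mu^{q+1}$. Bounding its coefficients of $st^m$ and $t^p$ gives
$$|D^pf(x)[v,h,\dots,h]|\le C\rho/S,\qquad |D^pf(x)[h]^p|\le C\rho/\sqrt\mu\le C\rho/S .$$
Moreover, $D^mf(z)[h]^m-D^mf(x)[h]^m$ differs from $D^pf(x)[v,h,\dots,h]$ by at most $C$, and $\rho/S\ge1$. Taylor's formula therefore gives a constant $C'\ge1$ with
$$|f(x+th)-\Omega(th)|\le C't^m\rho/S,\qquad 0\le t\le1. \tag{2.3}$$

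Set $C_0=2C'$. By (2.3), $\rho\le\mu+\omega(h)+\rho/2$, and so
$$|f(x+\alpha h)-\Omega(\alpha h)|\le C_0\alpha^m(\mu+\omega(h))/S. \tag{2.4}$$
For $h^*=x^*-x$ we have $\rho=\mu$, and (2.3) yields $\omega(h^*)\le2\mu$. Now use (2.4) at $h^+$, the minimality of $h^+$, and (2.4) at $h^*$:
$$f(x^+)\le\Omega(\alpha h^*)+3C_0\alpha^m\mu/S\le f(x+\alpha h^*)+6C_0\alpha^m\mu/S .$$
Convexity gives (2.2). ∎

The problem in (2.1) need not be convex, but it requires no oracle calls. Its objective is continuous and its feasible set is compact, so a minimizer can be selected measurably. Put $A=36C_0^2$ and $\delta_j=4A^2\gamma^{(q+1)^{-j}}$.

> **Algorithm 1 (reuse of the top derivative).**
>
> 1. Let $z_0$ minimize over $\mathbb B$ the Taylor polynomial of degree $m$ of $f$ at $0$.
> 2. For $j=0,\dots,J-1$:
>    - Make a full call at $z=z_j$. Set $x=z$, $\delta=\delta_j$ and $\nu=\delta^{q/(q+1)}$.
>    - While $\nu>2A$: make a reduced call at $x$, replace $x$ by the point (2.1) with $\alpha=1$ and $\mu=\nu\delta^{1/(q+1)}$, and replace $\nu$ by $\sqrt{A\nu}$.
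>    - Set $z_{j+1}=x$.
> 3. Return $z_J$.

**Theorem 3 (convergence of Algorithm 1).** *For $f\in\mathcal F(\gamma)$, Algorithm 1 makes $J$ full calls and at most $CJ\ln\ln\gamma$ reduced calls, and*
$$f(z_J)-f^*\le\delta_J=4A^2\gamma^{(q+1)^{-J}}.$$
*For any $\varepsilon\in(0,1]$, one more full call and at most $C\delta_J^{1/6}\varepsilon^{-1/3}\ln(2\delta_J/\varepsilon)$ more reduced calls give error at most $\varepsilon$.*

*Proof.* The error of $z_0$ is at most $2\gamma/p!+2/(p+1)!\le\delta_0$. Assume that the error of $z_j$ is at most $\delta_j$. We claim that the inner loop maintains $f(x)-f^*\le\nu\delta^{1/(q+1)}\le\delta$. Indeed, if $\nu>2A$, then $S=\nu^{(q+1)/m}\ge\sqrt\nu\ge C_0$. By (2.2), the new error is at most $6C_0\sqrt\nu\,\delta^{1/(q+1)}=\sqrt{A\nu}\,\delta^{1/(q+1)}$, and $\sqrt{A\nu}<\nu$.

Each step halves $\log_2(\nu/A)$, so the loop has at most $\lceil\log_2\log_2\delta_j\rceil\le C\ln\ln\gamma$ steps. At its end the error is at most $2A\delta_j^{1/(q+1)}\le\delta_{j+1}$.

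For the last assertion, make a full call at $z=z_J$. Starting from $x=z$, iterate (2.1) with
$$\mu=\delta=\delta_J,\qquad S=\sqrt\delta,\qquad \alpha=\big(\varepsilon/(12C_0\sqrt\delta)\big)^{1/3}.$$
Since $m\ge4$, the last term of (2.2) is at most $\alpha\varepsilon/2$. The error therefore stays at most $\delta$, and it is at most $\varepsilon$ after $\lceil\alpha^{-1}\ln(2\delta/\varepsilon)\rceil$ steps. ∎

## 3 A family of hard functions

Let $\Phi(t)$ be a convex form of degree $m$, and let $s$ be a scalar variable, which we call a *gate*. The form $s\Phi(t)$ has degree $p$, so a full call at the origin does not see it. At $s=1$ it becomes $\Phi$, which can be hard to minimize by reduced calls. The obstacle is that it is concave in $t$ for $s<0$. We offset this by a term of degree $m$ that does not depend on $\Phi$ and vanishes at $s=1$. This is the step that requires $p\ge5$.

**Lemma 4 (curvature of a gated form).** *Let $\mu\ge1$, and let $\Phi$ be a form of degree $m$, possibly zero, with $0\preceq\nabla^2\Phi(t)\preceq\mu\|t\|^{m-2}I$. Put $K=2^{m+1}m^2$ and*
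$$\Gamma(s,t)=s\Phi(t)+\mu^2(s-1)^2\|t\|^{m-2}.$$
*Then, for every direction $(a,u)$,*
$$D^2\Gamma(s,t)[(a,u)]^2\ge-K\mu^{q+1}(1+s^{m-2})a^2-K\|t\|^m\|u\|^2 .$$

*Proof.* Put $y=|s-1|$ and $r=\|t\|$, with the convention $r^0=1$, and define
$$X=\mu r^{q-1}|a|,\qquad U=\mu yr^{q-2}\|u\|,\qquad V=r^q\|u\|.$$
Euler's identity gives $\|\nabla\Phi(t)\|\le\mu r^{m-1}$, and we have $s\ge-y$. So the second derivative of $s\Phi(t)$ along $(a,u)$ is at least $-2XV-UV$. The Hessian of $\|t\|^{m-2}$ is at least $(m-2)r^{m-4}I\succeq2r^{m-4}I$, so the second derivative of the other term is at least $2X^2-4mXU+2U^2$. Thus
$$D^2\Gamma(s,t)[(a,u)]^2\ge2X^2-4mXU+2U^2-2XV-UV .$$

If $r^2\ge\mu y$, then $U\le V$. The right-hand side is then at least $2X^2-(4m+2)XV-V^2\ge-3m^2V^2$.

If $r^2<\mu y$, then $V\le U$. The right-hand side is then at least $U^2-(4m+2)XU\ge-6m^2X^2$, and
$$X^2\le\mu^{q+1}y^{q-1}a^2\le2^{m-2}\mu^{q+1}(1+s^{m-2})a^2 .$$
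The claim follows in both cases. ∎

Thus a gate with curvature about $\mu^{q+1}$ can hide a form of size $\mu$. This is the same relation as in Lemma 2.

### 3.1 Chains on a tree

We use Lemma 4 at $J+1$ scales, taking the last coordinate of each chain as the gate of the next. Terms of degree at most $m$ are visible at the origin, so they must treat all candidate gates alike. This leads to a tree.

**Variables.** Fix integers $J\ge0$, $n\ge J+2$ and $d\ge1$. Each word $w$ of length $0,\dots,J$ over the alphabet $\{1,\dots,d\}$ carries a vector
$$x_w=(x_{w,0},\dots,x_{w,n})\in(\mathbb R^d)^{n+1}.$$
The *parent* $w^-$ of a nonempty word is obtained by deleting its last letter. If that letter is $a$, put
$$y_w=x_{w^-,n-1},\qquad s_w=\langle e_a,x_{w^-,n}\rangle .$$
The empty word has a formal parent $\circ$, which carries the further variables $x_\circ=(y_\emptyset,s_\emptyset)\in\mathbb R^d\times\mathbb R$.

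Let $x$ collect all these variables. Its *level* $x^{(i)}$ collects the $x_w$ with $|w|=i$, and $x^{(-1)}=x_\circ$. The gates $s_w$ with $|w|=i$ are distinct coordinates of level $i-1$.

**The hidden path.** Let $L=(J+1)n$ and $\theta\in\{1,\dots,d\}^L$, and put $\theta_{-1}=1$. For $0\le i\le J$, define the word $w_i=(\theta_n,\theta_{2n},\dots,\theta_{in})$. Define the *path coordinates* $\xi_{i,j}$ and their *labels* $k(i,j)$ by
$$\xi_{i,j}=\langle e_{\theta_{k(i,j)}},x_{w_i,j}\rangle,\qquad k(i,0)=in-1,\qquad k(i,j)=in+j\quad(1\le j\le n).$$
For $i\ge1$ we have $s_{w_i}=\xi_{i-1,n}$ and $k(i,0)=k(i-1,n-1)$.

Let $x^\theta$ be the point with $\xi_{i,j}=2-j/n$, $s_\emptyset=1$, $y_\emptyset=(1+1/n)e_1$, and all other coordinates zero. Then $\|x^\theta\|\le3n$, and at this point
$$s_{w_i}=1,\qquad y_{w_i}=(1+1/n)e_{\theta_{k(i,0)}},\qquad s_w=0\ \text{ and }\ x_w=0\ \text{ for all other words}. \tag{3.1}$$

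**The function.** Put $C_1=2K(m+2)3^m+m2^{m-1}+5$ and $C_2=2^{m+1}mC_1$. Given $\lambda\ge n^m$, define
$$\lambda_J=\lambda,\qquad \mu_i=C_2n^m\lambda_i,\qquad \lambda_{i-1}=2K\mu_i^{q+1}\qquad(i=J,\dots,0). \tag{3.2}$$
With $\|\cdot\|_m$ denoting the $\ell_m$ norm, let
$$\begin{aligned}
\mathcal R(x)&=K\|x\|^{m+2}+\sum_{i=-1}^J\lambda_i\big(\|x^{(i)}\|^2+\|x^{(i)}\|_m^m\big),\\
\mathcal S_i(x)&=\mu_i^2\sum_{|w|=i}(s_w-1)^2\|x_w\|^{m-2},\\
\mathcal D_i(x)&=-c_{i,0}\sum_{|w|=i}s_w\langle y_w,x_{w,0}\rangle,\\
\mathcal T_i(x)&=s_{w_i}\Phi_i(x_{w_i}),\qquad \Phi_i=\sum_{j=1}^nc_{i,j}(\xi_{i,j-1}-\xi_{i,j})^m,
\end{aligned}$$
and
$$F_\theta(x)=\mathcal R(x)+\sum_{i=0}^J(\mathcal S_i+\mathcal D_i+\mathcal T_i)(x)-\langle b,x_\circ\rangle .$$
Here $\mathcal T_i$ is the hidden chain and $\mathcal S_i$ is the compensating term of Lemma 4. The term $\mathcal D_i$ pulls the first coordinate of the chain away from zero.

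We choose the coefficients so that $x^\theta$ is stationary. Set $\mathcal D_{J+1}=\mathcal T_{J+1}=0$. For $i=J,\dots,0$, define
$$\pi_{i,j}=\frac{\partial(\mathcal R+\mathcal D_{i+1}+\mathcal T_{i+1})}{\partial\xi_{i,j}}(x^\theta),\qquad \Pi_{i,j}=\sum_{l=j}^n\pi_{i,l},$$
$$c_{i,0}=\frac n{n+1}\Pi_{i,0},\qquad c_{i,j}=\frac{n^{m-1}}m\Pi_{i,j}\quad(1\le j\le n).$$
Finally, let $b=\nabla_{x_\circ}(\mathcal R+\mathcal D_0+\mathcal T_0)(x^\theta)$, and write $\mathcal T=\sum_i\mathcal T_i$.

**Lemma 5 (properties of $F_\theta$).**

1. *The numbers $c_{i,j}$ do not depend on $\theta$ or $d$, and $F_\theta-\mathcal T$ does not depend on $\theta$.*
2. *$\nabla F_\theta(x^\theta)=0$.*
3. *$\nabla^2F_\theta(x)\succeq(\lambda-3+\|x\|^m)I$ for all $x$.*
4. *On $\mathbb B$ we have $|\mathcal T|\le\mu_0$ and $\big|F_\theta-K\|\cdot\|^{m+2}\big|\le C\lambda_{-1}$.*

*Proof.* By (3.1), $\nabla\mathcal S_i(x^\theta)=0$, and the gradients of all other terms at $x^\theta$ vanish outside the support of $x^\theta$. At this point, with $\Pi_{i,n+1}=0$,
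$$\frac{\partial(\mathcal D_i+\mathcal T_i)}{\partial\xi_{i,j}}=-\Pi_{i,j}+\Pi_{i,j+1}=-\pi_{i,j}.$$
Together with the choice of $b$, this proves part 2.

On level $i-1$, the gradient of $\mathcal D_i+\mathcal T_i$ at $x^\theta$ has only two entries. They belong to $s_{w_i}$ and to the nonzero coordinate of $y_{w_i}$, and they equal
$$-2\Pi_{i,0}+\frac1{mn}\sum_{j=1}^n\Pi_{i,j}\qquad\text{and}\qquad-2c_{i,0}. \tag{3.3}$$
Part 1 follows by downward induction on $i$.

The same induction gives $0<\pi_{i,j}\le C_1\lambda_i$. Indeed, the radial term of $\mathcal R$ contributes a number in $[0,2K(m+2)3^m\lambda_i]$, because $\lambda_i\ge n^m$. The rest of $\mathcal R$ contributes a number in $[(m+2)\lambda_i,(4+m2^{m-1})\lambda_i]$. For $i<J$, (3.3) shows that $\mathcal D_{i+1}+\mathcal T_{i+1}$ contributes at most
$$2\Pi_{i+1,0}\le4nC_1\lambda_{i+1}\le\mu_{i+1}\le\lambda_i$$
in absolute value. In the same way, $\|b\|\le2C_1\lambda_{-1}$. Since $0<\Pi_{i,j}\le2nC_1\lambda_i$ and the map taking successive differences has norm at most $2$, we get
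$$0<c_{i,0}\le\mu_i,\qquad 0\preceq\nabla^2\Phi_i(t)\preceq\mu_i\|t\|^{m-2}I. \tag{3.4}$$

For part 3, fix a direction $h$. Apply Lemma 4 to every word of length $i$, with $\Phi=\Phi_i$ for $w_i$ and $\Phi=0$ otherwise. This gives
$$D^2(\mathcal S_i+\mathcal T_i)(x)[h]^2\ge-K\mu_i^{q+1}\sum_a(1+x_a^{m-2})h_a^2-K\|x\|^m\|h^{(i)}\|^2,$$
where $a$ runs over the coordinates of level $i-1$. By the Cauchy–Schwarz inequality, the trilinear form $\sum_{|w|=i}s_w(x)\langle y_w(x'),x''_{w,0}\rangle$ is bounded by $\|x^{(i-1)}\|\,\|x'^{(i-1)}\|\,\|x''^{(i)}\|$. Hence
$$\begin{aligned}
|D^2\mathcal D_i(x)[h]^2|&\le2\mu_i\|x\|\big(\|h^{(i-1)}\|^2+2\|h^{(i-1)}\|\|h^{(i)}\|\big)\\
&\le3\mu_i^2\|h^{(i-1)}\|^2+\|x\|^2\big(\|h^{(i-1)}\|^2+2\|h^{(i)}\|^2\big).
\end{aligned}$$
On the other side, $\mathcal R$ contributes at least $K(m+2)\|x\|^m\|h\|^2$, plus $2\lambda_i(1+x_a^{m-2})h_a^2$ for every coordinate $a$ of level $i$. Add these estimates, using $K\mu_i^{q+1}+3\mu_i^2\le\lambda_{i-1}$ and $\|x\|^2\le1+\|x\|^m$. The result is
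$$D^2F_\theta(x)[h]^2\ge\big(\lambda+K(m+1)\|x\|^m-3-3\|x\|^m\big)\|h\|^2,$$
which proves part 3.

For part 4, note that on $\mathbb B$ we have $|\mathcal T_i|\le\mu_i\|x^{(i)}\|^2$, $|\mathcal S_i|\le4\mu_i^2\|x^{(i)}\|^2$ and $|\mathcal D_i|\le\mu_i\|x^{(i-1)}\|^2$. Sum over $i$, and use the bound on $b$ and the fact that $\lambda_i$ and $\mu_i$ decrease with $i$. ∎

### 3.2 Perturbation and normalization

We now allow a small perturbation of degree $p$, which will mask $\mathcal T$. We also modify the function far from the origin, so that the assumptions $M_2(f),M_4(f)<\infty$ of [2] hold.

**Lemma 6 (admissible hard functions).** *There is $c_*>0$, depending only on $p$, with the following property. Suppose that*
$$\varepsilon_*:=c_*\gamma^{(q+1)^{-J}}n^{1-3p}\ge1 .$$
*Then $\lambda\ge n^m$ can be chosen, independently of $d$, so that the following holds. For every $\theta$ and every form $Z$ of degree $p$ with $|Z|\le\zeta:=p^{-2}(3n)^{-m}$ on $\mathbb B$, there is a $C^\infty$ function $f\in\mathcal F(\gamma)$ such that:*

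1. *$M_j(f)\le C\gamma^{p^2}$ for $2\le j\le p$.*
2. *The derivatives of $f$ at $x$ up to any given order are determined by those of $\mathcal T+Z$ at $4nx$ up to the same order, by a rule independent of $\theta$ and $Z$.*
3. *If $f(x)-f^*<\varepsilon_*$, then $\|4nx-x^\theta\|<1/2$.*

*Proof.* First let $\lambda\ge n^m$ be arbitrary, so that $\lambda\ge16$. We have $\|\nabla Z(x^\theta)\|\le1$ and $\|\nabla^2Z(x)\|\le1+\|x\|^m$. By Lemma 5, $F=F_\theta+Z$ is $(\lambda/2)$-strongly convex, and its minimizer $x^F$ satisfies $\|x^F-x^\theta\|\le2/\lambda\le1/4$.

Write $F=P+K\|\cdot\|^{p+1}$. The polynomial $P$ has degree at most $p$, and $|P|\le C\lambda_{-1}$ on $\mathbb B$. Hence $\|D^jP(x)\|\le C\lambda_{-1}\max\{1,\|x\|\}^{p-j}$.

Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Fix also a smooth, convex, nondecreasing function $\vartheta$ that equals $u^{q+1}$ for $u\in[0,4]$ and is affine on $[9,\infty)$. Put
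$$\widetilde F(x)=\chi(\|x\|^2/\varrho^2)P(x)+K\varrho^{p+1}\vartheta(\|x\|^2/\varrho^2),\qquad \varrho=C_3\lambda_{-1}\ge4n .$$
For $j\le p+1$, the $j$th derivative of the first term has norm at most $C\lambda_{-1}\varrho^{p-j}$. This is at most $\varrho^{p+1-j}$ if the constant $C_3$ is large enough. The second term is convex, and its Hessian is at least $\varrho^{p-1}I$ for $\varrho\le\|x\|\le2\varrho$.

It follows that $\widetilde F$ is convex and equals $F$ for $\|x\|\le\varrho$. Moreover, $M_j(\widetilde F)\le M\varrho^{p+1-j}$ for $2\le j\le p+1$, where $M\ge(p+1)!$ depends only on $p$. Strong convexity near $x^F$, together with global convexity, gives
$$\widetilde F(x)-\widetilde F(x^F)\ge\lambda/64\qquad\text{whenever }\|x-x^F\|\ge1/4 . \tag{3.5}$$

Now put $B=2KC_2n^m$ and choose $\lambda=B^{-2}\gamma^{(q+1)^{-J}}$. Since $2m+p+1=3p-1$, we can define $c_*$ by
$$\varepsilon_*=\frac{\lambda}{64M(4n)^{p+1}} .$$
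The assumption $\varepsilon_*\ge1$ then implies $\lambda\ge n^m$. By (3.2), $B^2\lambda_{i-1}\le(B^2\lambda_i)^{q+1}$. Therefore $\mu_0\le B^2\lambda_0\le\gamma$ and $\lambda_{-1}\le\gamma^{q+1}$.

Let $f(x)=\widetilde F(4nx)/(M(4n)^{p+1})$. Then $M_{p+1}(f)\le1$, and the minimizer of $f$ lies in $\mathbb B$. The part of $F$ of degree $p$ is $\mathcal T+Z$, so $\|D^pf(0)\|\le p!(\mu_0+1)/(4nM)\le\gamma$. Thus $f\in\mathcal F(\gamma)$. Part 1 follows from $\varrho\le C_3\gamma^{q+1}$, part 2 from Lemma 5(1), and part 3 from (3.5). ∎

## 4 The lower complexity bound

From now on $n=2N+J+2$. Let $E_w$ be the space of the variable $x_w$, and give
$$\mathcal H=\bigoplus_wE_{w^-}\otimes E_w^{\otimes m}$$
its Euclidean (Frobenius) inner product. Each $Y\in\mathcal H$ defines a form of degree $p$,
$$Y(x)=\sum_w\langle Y_w,x_{w^-}\otimes x_w^{\otimes m}\rangle .$$

Let $g_i$ and $u_{i,j}$ be the unit vectors of the coordinates $s_{w_i}$ and $\xi_{i,j}$. The form $\mathcal T$ is represented by $T_1+\dots+T_L$, where
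$$T_l=c_{i,j}\,g_i\otimes(u_{i,j-1}-u_{i,j})^{\otimes m},\qquad l=in+j,\quad1\le j\le n .$$
The tensor $T_l$ depends only on $\theta_1,\dots,\theta_l$.

Let $\theta$ be uniformly distributed. Independently, let $G\in\mathcal H$ have independent $\mathcal N(0,\eta^2/d)$ entries. The proof below shows that, under this noise, a reduced call effectively reveals two of the tensors $T_l$, while a full call reveals at most $n+1$.

**Lemma 7 (the end of the path stays hidden).** *Fix $J,N,\lambda$ and $\eta>0$. For each $d$, consider a randomized procedure that makes at most $J$ full and $N$ reduced calls to the form $\mathcal T+G(\cdot)$ and returns a point $\hat x$. Then $\mathsf P(\|\hat x-x^\theta\|<1/2)\to0$ as $d\to\infty$.*

*Proof.* We may assume that the procedure always uses all $J+N$ calls.

*Step 1: observations.* To a call at $x$ we attach a subspace of $\mathcal H$. For a full call, it is spanned by the product tensors, in all summands, in which at least one factor is the corresponding component of $x$. This component is $x_{w^-}$ in the first position and $x_w$ in the others. For a reduced call we require at least two such factors. By the product rule, the reply to the call is determined by the projection of $\sum_lT_l+G$ onto this subspace.

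Let $\mathcal V_t$ be the sum of the subspaces of the first $t$ calls, with $\mathcal V_0=\{0\}$. Let $P_t$ be the orthogonal projector onto $\mathcal V_t\cap\mathcal V_{t-1}^\perp$. We strengthen the oracle by returning
$$I_t=P_t\Big(\sum_lT_l+G\Big).$$
The *history* before call $t$ consists of the seed and $I_1,\dots,I_{t-1}$. Orthogonal components of an isotropic Gaussian vector are independent. By induction, given $\theta$ and this history, $I_t$ is therefore Gaussian with mean $P_t\sum_lT_l$ and covariance $(\eta^2/d)P_t$.

*Step 2: a comparison process.* Put $\ell_0=0$. If call $t$ is reduced, let $\ell_t=\ell_{t-1}+2$. If it is full, let $\ell_t$ be the least multiple of $n$ that is at least $\ell_{t-1}+2$. Then
$$\ell_{J+N}\le J(n+1)+2N<L. \tag{4.1}$$
Let $\mathsf Q$ be the law of the process in which the mean of $I_t$ is replaced by $P_t\sum_{l\le\ell_t}T_l$. Under $\mathsf Q$, the likelihood of a given history before call $t$ depends on $\theta$ only through $\theta_1,\dots,\theta_{\ell_{t-1}}$. Given that history and those letters, the remaining letters are thus independent and uniform.

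If $k(i,j)>\ell_{t-1}$, let $\sigma_t(i,j)$ be the length of the projection of $u_{i,j}$ onto the span of the $w_i$-components of the first $t$ query points. Otherwise put $\sigma_t(i,j)=0$. These query points are determined by the history before call $t$, and $w_i$ does not involve the letter $\theta_{k(i,j)}$. Averaging over that letter gives
$$\mathsf E_{\mathsf Q}\,\sigma_t(i,j)^2\le t/d .$$
Put $\Sigma_t=\sum_{s\le t}\sum_{i,j}\sigma_s(i,j)$. Then $d\,\mathsf E_{\mathsf Q}\Sigma_t^2$ is bounded independently of $d$.

*Step 3: the omitted means are small.* Fix $l=in+j>\ell_t$, with $1\le j\le n$. The labels of $u_{i,j-1}$ and $u_{i,j}$ are at least $l-2>\ell_{t-1}$. Hence $u_{i,j-1}-u_{i,j}$ lies within $\Sigma_t$ of its projection $u'$ onto the orthogonal complement of the $w_i$-components of the first $t$ query points.

If none of the first $t$ calls is full, put $g'=g_i$. Otherwise let call $s$ be the last full one among them. The number $\ell_s$ is a positive multiple of $n$, and $\ell_s<l\le(i+1)n$. It follows that $i\ge1$, and that $g_i=u_{i-1,n}$ has label $in\ge\ell_s>\ell_{s-1}$. So $g_i$ lies within $\Sigma_t$ of its projection $g'$ onto the orthogonal complement of the $w_{i-1}$-components of the first $s$ query points.

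The tensor $g'\otimes u'^{\otimes m}$ is orthogonal to $\mathcal V_t$. For a full call, each of its factors is orthogonal to the corresponding component of the query point. For a reduced call, one of the two prescribed factors meets $u'$. Consequently $\|P_tT_l\|\le Cc_{i,j}\Sigma_t$. By Lemma 5(1), the quantity
$$\Delta_t=\frac{\sqrt d}\eta\Big\|P_t\sum_{l>\ell_t}T_l\Big\|$$
has a second moment under $\mathsf Q$ that is bounded independently of $d$.

*Step 4: contiguity.* We prove the following by induction on $t$. If events $\mathcal A_d$ are determined by $\theta$, the seed and $I_1,\dots,I_t$, and if $\mathsf Q(\mathcal A_d)\to0$, then $\mathsf P(\mathcal A_d)\to0$. For $t=0$ the two laws agree.

For $t\ge1$, let $a_d$ and $b_d$ be the conditional probabilities of $\mathcal A_d$ under $\mathsf Q$ and $\mathsf P$, given $\theta$ and the history before call $t$. The likelihood ratio of the two Gaussian laws of $I_t$ has second moment $e^{\Delta_t^2}$. The Cauchy–Schwarz inequality gives
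$$b_d\le e^{\Delta_t^2/2}\sqrt{a_d}.$$
Under $\mathsf Q$, $a_d\to0$ in probability and $\Delta_t$ is bounded in probability. Hence $\mathsf Q(b_d>\tau)\to0$ for every $\tau>0$. The induction hypothesis gives $\mathsf P(b_d>\tau)\to0$, and so $\mathsf P(\mathcal A_d)=\mathsf E_{\mathsf P}b_d\to0$.

Finally, two points $x^\theta$ that differ only in $\theta_L$ are at distance $\sqrt2$. By (4.1), under $\mathsf Q$ the letter $\theta_L$ is uniform given the final history and the other letters. Therefore $\mathsf Q(\|\hat x-x^\theta\|<1/2)\le1/d$, and Step 4 completes the proof. ∎

**Theorem 8 (lower bound for mixed oracle calls).** *Let $p=2q+1\ge5$ and $J,N\ge0$, and suppose that*
$$\varepsilon_*=c_*\gamma^{(q+1)^{-J}}(2N+J+2)^{1-3p}\ge1 .$$
*For every $(J,N)$-method and every $\tau>0$, there is a $C^\infty$ function $f\in\mathcal F(\gamma)$, in some finite dimension, on which the error of the method is at least $\varepsilon_*$ with probability at least $1-\tau$. This function satisfies $M_j(f)\le C\gamma^{p^2}$ for $2\le j\le p$.*

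*Proof.* On $\mathbb B$ we have $|G(x)|\le\max_w\|G_w\|_{\rm op}$, where $\|\cdot\|_{\rm op}$ is the norm of a $p$-linear form, because $\sum_w\|x_w\|^m\le1$. Each factor space has dimension at most $(n+1)d$. Its unit sphere therefore has a $1/(2p)$-net with at most $(1+4p)^{(n+1)d}$ points. The norm of a $p$-linear form is at most twice its largest absolute value on the product of these nets. There are at most $(J+1)d^J$ words, so
$$\mathsf P\Big(\max_w\|G_w\|_{\rm op}>\zeta\Big)\le2(J+1)d^J(1+4p)^{p(n+1)d}\exp\Big(-\frac{\zeta^2d}{8\eta^2}\Big).$$
Choose $\eta$, independently of $d$, so small that this bound tends to zero.

Outside this event, Lemma 6 applies with $Z=G(\cdot)$. By part 2 of that lemma, a run of the method on $f$ is simulated by calls of the same types to $\mathcal T+Z$. The free call at $0$ needs no query, since all derivatives of $\mathcal T+Z$ of order less than $p$ vanish there.

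By Lemma 6(3) and Lemma 7, the probability that the perturbation is admissible and the error is less than $\varepsilon_*$ tends to zero. For large $d$, averaging over the admissible pairs $(\theta,G)$ gives a single function with the required property. ∎

## 5 The optimal trade-off and the lower level of BiOPT

Let $J^*(\gamma,N,\varepsilon)$ be the least $J$ for which some $(J,N)$-method guarantees error $\varepsilon$ on $\mathcal F(\gamma)$. We can now prove the main result.

**Theorem 9 (optimal number of calls of order $2q$).** *Let $p=2q+1\ge5$. There is a constant $C_p$ such that, whenever $\gamma\ge16$, $C_p(\ln\ln\gamma)^2\le N\le\gamma$ and $1/N\le\varepsilon\le N$,*
$$\log_{q+1}\frac{\ln\gamma}{\ln N}-3\ <\ J^*(\gamma,N,\varepsilon)\ <\ \log_{q+1}\frac{\ln\gamma}{\ln N}+2 .$$
*The lower bound holds for randomized methods, and the upper bound is achieved by a deterministic method.*

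*Proof.* Put $\Lambda=\log_{q+1}(\ln\gamma/\ln N)$. Since $\ln\ln\gamma>1$, we have $N\ge C_p$. For $C_p\ge3$ we also have $0\le\Lambda\le\ln\ln\gamma\le N$.

Let $J\le\Lambda-3$. Then $2N+J+2\le4N$. Since $(q+1)^3\ge6q+4=3p+1$, we have $\gamma^{(q+1)^{-J}}\ge N^{3p+1}$. Hence $\varepsilon_*\ge c_*4^{1-3p}N^2>N\ge\varepsilon$ if $C_p$ is large. By Theorem 8, no $(J,N)$-method guarantees error $\varepsilon$.

For the upper bound, run Algorithm 1 with $J=\lceil\Lambda\rceil$, so that $\delta_J\le4A^2N$. Then apply the last assertion of Theorem 3 with accuracy $1/N$. This takes $\lceil\Lambda\rceil+1<\Lambda+2$ full calls. The number of reduced calls is at most
$$C(\ln\ln\gamma)^2+CN^{1/2}\ln N,$$
which is at most $N$ if $C_p$ is large. ∎

We next return to the task (1.1), with center $\bar x=0$.

**Corollary 10 (cost of an acceptable point).** *Let $p=2q+1\ge5$, and fix $H>0$, $\beta\in[0,1)$ and $\varepsilon>0$. Suppose that, for every $f\in\mathcal F(\gamma)$, a $(J,N)$-method returns with probability at least $1/2$ a point that satisfies (1.1) or has error at most $\varepsilon$. Then*
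$$2N+J+2\ge c'\,\gamma^{\frac1{(3p-1)(q+1)^J}},$$
*where $c'>0$ depends only on $p,H,\beta,\varepsilon$. This remains true if the guarantee is required only for functions with $M_j(f)\le C\gamma^{p^2}$, $2\le j\le p$, as in Theorem 8.*

*Proof.* Let $T$ satisfy (1.1), and put $g=\nabla f(T)$. If $g=0$, then $T$ is optimal. Otherwise $T\ne0$. Squaring (1.1) and using the arithmetic–geometric mean inequality gives $\langle g,-T\rangle\ge\sqrt{1-\beta^2}\,\|g\|\|T\|$. Therefore
$$0\le f(T)-f^*\le\langle g,T-x^*\rangle\le\|g\|\big(1-\sqrt{1-\beta^2}\,\|T\|\big).$$
It follows that $\|T\|\le(1-\beta^2)^{-1/2}$. Using (1.1) again,
$$f(T)-f^*\le\|g\|\le\frac{H\|T\|^p}{1-\beta}\le E:=\frac H{(1-\beta)(1-\beta^2)^{p/2}} .$$
Theorem 8 now forces $\varepsilon_*\le\max\{1,\varepsilon,E\}$, which is the claim. ∎

The lower level of [2, Section 4] is a $(0,N)$-method. So is every variant whose scaling function is built from the derivatives of order at most $2q$ at the center. Corollary 10 shows that none of them has a dimension-free iteration bound that is logarithmic in $1/\varepsilon$ and in the constants $M_j(f)$. The following example identifies the step of the analysis that fails.

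**Example 11 (failure of relative strong convexity).** In one dimension, with center $0$, the proximal objective and the scaling function of [2] are
$$\varphi(x)=f(x)+\frac H{p+1}x^{p+1},\qquad \rho(x)=\sum_{j=1}^q\frac{f^{(2j)}(0)}{(2j)!}x^{2j}+\frac H{p+1}x^{p+1}.$$
The analysis uses $\varphi''\ge\frac12\rho''$ for $H=6M_{p+1}(f)/(p-1)!$. For odd $p\ge5$ and $a>0$, take
$$f(x)=a(1-x)^4+\frac{x^{p+1}}{(p+1)!}.$$
This function is convex and $M_{p+1}(f)=1$. However, $\varphi''(1)=1/(p-1)!+pH$, whereas $\rho''(1)=24a+pH$. Their ratio tends to zero as $a\to\infty$.

## 6 Conclusion

For $p=3$, the Hessian at the center serves for a whole proximal step. For odd $p\ge5$, the derivative of order $2q$ must be recomputed. In the range of Theorem 8, each new evaluation takes the $(q+1)$th root of the worst-case error, up to a factor polynomial in the number of calls. Table 1 summarizes the results.

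| Smoothness | Calls of order below $2q$ | Further calls of order $2q$ | Source |
|---|---|---|---|
| $p=3$ | logarithmically many | none | [6, 7] |
| $p=2q+1\ge5$ | $\gamma^{\Omega(1)}$ are necessary | any fixed number | Theorem 8 |
| $p=2q+1\ge5$ | $(\ln\gamma)^{\Theta(1)}$ | $\log_{q+1}\frac{\ln\gamma}{\ln\ln\gamma}+O(1)$ | Theorem 9 |
| $p=2q+1\ge5$ | $N\in[C_p(\ln\ln\gamma)^2,\gamma]$ | within $3$ of $\log_{q+1}\frac{\ln\gamma}{\ln N}$ | Theorem 9 |

*Table 1. Dimension-free cost of reaching a constant normalized error, given the derivatives up to order $2q$ at the center.*

The results have three limitations. We have not estimated the dimension in Theorem 8 or optimized the exponent $3p-1$. Algorithm 1 solves possibly nonconvex auxiliary problems, so it bounds oracle calls and not arithmetic work. Finally, if the cheap calls return only values and gradients, our lower bounds still hold but our upper bound does not apply. We do not know the correct base of the logarithm in that case.

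## References

1. M. Ahookhosh, Yu. Nesterov, High-order methods beyond the classical complexity bounds, I: inexact high-order proximal-point methods. arXiv:2107.05958 (2021).
2. M. Ahookhosh, Yu. Nesterov, High-order methods beyond the classical complexity bounds, II: inexact high-order proximal-point methods with segment search. arXiv:2109.12303 (version of September 2021).
3. Y. Arjevani, O. Shamir, R. Shiff, Oracle complexity of second-order methods for smooth convex optimization. Mathematical Programming 178 (2019).
4. Y. Dorn, Optimal oracle complexity of superfast convex methods. arXiv:2612.25554 (2026).
5. Yu. Nesterov, Implementable tensor methods in unconstrained convex optimization. Mathematical Programming 186 (2021).
6. Yu. Nesterov, Superfast second-order methods for unconstrained convex optimization. Journal of Optimization Theory and Applications 191 (2021).
7. Yu. Nesterov, Inexact high-order proximal-point methods with auxiliary search procedure. SIAM Journal on Optimization 31 (2021).
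8. Yu. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994).
9. M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. Proceedings of STOC (2018).
10. H. Zhang, W. Wu, F. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin, Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074 (2026).
11. X. Zhang, L. Chen, C. Liu, J. Zhang, Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222 (2026).
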